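# Nearly time-optimal Lyapunov control and exact speed limits for hub-coupled quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov laws of bang-bang type serve as a substitute for time-optimal quantum control, which is rarely solvable beyond three levels. We show that the loss from this substitution can be made arbitrarily small for hub-coupled closed systems of any finite dimension. In these systems each field has bounded amplitude and free phase. It couples a distinguished eigenstate (a hub) either to another hub or to a manifold of levels belonging to that hub alone, and the target is a hub. Let $m$ be the number of fields. For every horizon $\tau$, hardness parameter $\eta>0$ and pure initial state that populates all hubs, fidelity maximization is exactly convex in suitable variables, and we construct an operator $P(t)$ whose smooth approximate bang-bang law comes within $2m\eta\tau$ of the largest attainable fidelity. For all pure initial states, the functions $\mathrm{tr}(P(t)\rho)$ give the exact speed limit, and an $\varepsilon$-optimal control is computable in time polynomial in the input length, the normalized horizon and $1/\varepsilon$. This problem becomes NP-hard if two hubs may share a manifold. We also determine the minimal transfer time in a fully connected network with equally bounded complex couplings.

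## 1. Introduction

Lyapunov control designs the fields of a closed quantum system by making a function of the state decrease along a simulated trajectory [1,2]. A common choice is $V=\mathrm{tr}(P\rho)$. Because decoherence limits the available time, Hou et al. [3] proposed to make $\dot V$ as negative as the field constraints allow. The resulting bang-bang law can oscillate with an infinitesimal period and stop short of the target [1,4]. Kuang, Dong and Petersen [1] restored convergence with switching laws and with smooth approximate bang-bang (ABB) laws. They demonstrated the gain in speed by simulation and left the optimization of the design parameters open. Later work studies non-smooth laws [5,6]. None of these results says how far a Lyapunov law is from the fastest admissible control.

The obstacle is that the fastest control is seldom known. Complete time-optimal syntheses exist for two and three levels [7,8]. With one field per transition, the $N$-level problem reduces to real variables [9], and stars admit explicit transfer protocols [10]. For linear oscillators, a feedback that is optimal in the limit of large initial energy is known [11]. For general quantum systems, semidefinite relaxations bound the attainable fidelity from above [12,13], but a relaxation of fixed order need not be tight.

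This paper closes the gap between Lyapunov control and optimal control for *hub-coupled* systems (Definition 1). Their fields have bounded amplitude and free phase. The class contains a target level driven to an arbitrary detuned manifold by common fields, and every coupling graph with one field per transition. There is no restriction on the dimension, the detunings or the field strengths. For this class and pure initial states we prove the following.

1. If all hubs are initially populated, an ABB law with a suitable $P(t)$ is globally optimal up to an explicit fidelity error proportional to its hardness parameter (Theorem 3). The operator $P(t)$ depends on the initial state, the horizon and that parameter.
2. Functions of the form $\mathrm{tr}(P(t)\rho)$ give the exact speed limit. If the system is also connected, ABB controls reach any fidelity below one in a time arbitrarily close to the minimal time (Theorem 4).
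3. A control within $\varepsilon$ of the optimal fidelity is computable in time polynomial in the input length, the normalized horizon and $1/\varepsilon$ (Theorem 6). Unless $\mathrm P=\mathrm{NP}$, this fails once two hubs may share a manifold (Theorem 7).

These results come from a change of variables that makes the problem exactly convex. Several ingredients have precedents. Solving for the product of a field and an amplitude is used to shape single photons [14,15]. Variables $a_ja_l^*$ with conic constraints appear in power flow [16]. Verification functions and their duality theory are due to Krotov and Vinter, among others [17,18]. Logarithmic barriers and their duality gap are standard [19,20]. What is new, to our knowledge, is the exact convexity of the amplitude-constrained quantum problem, the sufficiency of verification functions linear in $\rho$, and the resulting optimality of ABB control.

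Section 2 gives the model and Section 3 its convex form. Section 4 constructs $P(t)$ and proves the optimality results. Section 5 treats computation, Section 6 gives two analytic examples, and Section 7 concludes.

**Notation**

- $a^*$, $\Re a$, $\Im a$: the conjugate, real part and imaginary part of $a$;
- $A^\dagger$, $[A,B]$: the adjoint and the commutator;
- $\|\cdot\|$: the Euclidean norm or the induced operator norm;
- $A\succeq B$: the matrix $A-B$ is positive semidefinite.

## 2. System model and speed limits

### 2.1 Hub-coupled quantum systems

Consider an $N$-level closed system in a pure state $\rho=\psi\psi^\dagger$, with
$$
i\dot\psi=H(u)\psi,\qquad H(u)=H_0+\sum_{k=1}^m\big(u_kA_k+u_k^*A_k^\dagger\big),\qquad m\ge1. \tag{1}
$$
A control is *admissible* if each $u_k$ is measurable and complex valued with $|u_k(t)|\le1$. The maximal strengths are absorbed in the $A_k$. This is the model of [1] with $2m$ real fields, bounded in quadrature pairs.

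**Definition 1.** The system is *hub-coupled* if there is an orthogonal decomposition
$$
\mathbb C^N=\bigoplus_{j=1}^q\big(\mathbb C|j\rangle\oplus W_j\big),\qquad H_0|j\rangle=\lambda_j|j\rangle,\quad H_0W_j\subset W_j,
$$
such that the target $|f\rangle$ is one of the *hubs* $|j\rangle$ and each field is of one of two kinds:

- a *spoke at $j$*, for which $A_k=|R_k\rangle\langle j|$ with $R_k\in W_j$;
- a *link from $j$ to $l\ne j$*, for which $A_k=g_k|l\rangle\langle j|$ with $g_k>0$.

A spoke has the single *end* $j$, and a link has the ends $j$ and $l$. Let $\Omega_j$ be the restriction of $H_0$ to $W_j$. The system is *connected* if the links connect all hubs and each $W_j$ is spanned by the vectors $\Omega_j^rR_k$, where $r\ge0$ and $k$ is a spoke at $j$.

With one hub, each field drives many transitions at once, all of which involve the target. If $H_0$ is nondegenerate, connectedness is then the direct coupling condition of [1]. The two-level and three-level examples of [1] have this coupling pattern, although with a real field (see Section 6.1). Its two-qubit example is outside the class. If all $W_j$ are zero, we obtain the model of [8,9] on an arbitrary graph.

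Put $\rho_f=|f\rangle\langle f|$, $F=\mathrm{tr}(\rho_f\rho)$ and $\Lambda=\|H_0\|+\sum_k\|A_k\|$, so that $\|H(u)\|\le\Lambda$. Let $F_{\max}(\tau,\psi_0)$ be the largest value of $F(\tau)$ over admissible controls. It is attained, by Filippov's theorem [21]. It is nondecreasing in $\tau$, because $u=0$ conserves $F$. For unit vectors,
$$
|F(\psi)-F(\psi')|\le\|\psi-\psi'\|, \tag{2}
$$
so $F_{\max}$ is 1-Lipschitz in $\psi_0$. The minimal time to reach fidelity $\varphi$ is
$$
t_\varphi=\inf\{\tau:F_{\max}(\tau,\psi_0)\ge\varphi\}.
$$

### 2.2 Speed limits from Lyapunov functions

Let $V=\mathrm{tr}(P(t)\rho)$ with $P(t)$ Hermitian. Then
$$
\dot V=\mathrm{tr}\big((\dot P+i[H_0,P])\rho\big)+\sum_k\Re(T_k^*u_k),\qquad T_k=2\,\mathrm{tr}\big(-i\rho[P,A_k^\dagger]\big). \tag{3}
$$
The real and imaginary parts of $T_k$ are the feedback signals of [1] for the two quadratures. The bang-bang law is $u_k=-T_k/|T_k|$. We use the ABB law
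$$
u_k=-\frac{T_k}{\eta+\sqrt{\eta^2+|T_k|^2}},\qquad\eta>0, \tag{4}
$$
which is an analytic variant of the law $-T_k/(\eta+|T_k|)$ in [1].

**Definition 2.** A continuously differentiable Hermitian $P$ on $[0,\tau]$ is a *certificate* if
$$
P(\tau)=I-\rho_f,\qquad\dot P(t)+i[H(u),P(t)]\succeq0\quad\text{for all }t\text{ and all }|u_k|\le1. \tag{5}
$$

For a certificate, $V$ is nondecreasing along every admissible trajectory. Hence
$$
1-F_{\max}(\tau,\psi_0)\ge\mathrm{tr}(P(0)\rho_0). \tag{6}
$$
Adding a multiple $c(t)I$ to $P$ does not change the signals $T_k$. One may therefore think of a certificate as a Lyapunov function from which a bound on its rate of decrease has been removed.

## 3. Convex form of the control problem

### 3.1 Change of variables

Write $\psi=\sum_j(a_j|j\rangle+z_j)$ with $z_j\in W_j$, and let $M_j=|a_j|^2+\|z_j\|^2$. Hub $j$ is *populated* if $a_j\ne0$. Define
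$$
w_k=u_ke_k,\qquad e_k=\begin{cases}a_j&\text{for a spoke at }j,\\ a_ja_l^*&\text{for a link from }j\text{ to }l.\end{cases} \tag{7}
$$
Let $\mathrm{sp}(j)$, $\mathrm{in}(j)$ and $\mathrm{out}(j)$ denote the spokes at $j$, the links to $j$ and the links from $j$. Equation (1) gives the linear system
$$
\dot z_j=-i\Omega_jz_j-i\sum_{\mathrm{sp}(j)}R_kw_k,\qquad
\dot M_j=2\sum_{\mathrm{in}(j)}g_k\Im w_k-2\sum_{\mathrm{out}(j)}g_k\Im w_k. \tag{8}
$$
With $n_j=M_j-\|z_j\|^2$, it also gives $ia_j^*\dot a_j=E_j$, where
$$
E_j=\lambda_jn_j+\sum_{\mathrm{sp}(j)}w_k^*R_k^\dagger z_j+\sum_{\mathrm{out}(j)}g_kw_k^*+\sum_{\mathrm{in}(j)}g_kw_k. \tag{9}
$$

Now let $w\in L^2([0,\tau];\mathbb C^m)$ be arbitrary. Define $x=(M_j,z_j)_j$ by (8), with the initial values given by $\psi_0$, and define $n_j=n_j[w]$ and $E_j$ as above. Then $\sum_jM_j=1$ and $\dot n_j=2\Im E_j$. For a spoke and a link, respectively, put
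$$
c_k=n_j,\quad D_k=\begin{bmatrix}n_j&w_k\\w_k^*&1\end{bmatrix};\qquad\quad
c_k=n_jn_l,\quad D_k=\begin{bmatrix}n_j&w_k\\w_k^*&n_l\end{bmatrix}.
$$
Let $\mathcal K$ be the set of $w$ with $n_j(t)\ge0$ for all $j,t$ and $|w_k|^2\le c_k$ almost everywhere. Let $\mathcal K^+$ be the subset on which $n_j(t)>0$ for all $j,t$.

**Theorem 1.** *For a hub-coupled system, each $n_j(t)$ is a concave function of $w$, and $\mathcal K$ is convex, closed and bounded. Under (7), every admissible control gives a point of $\mathcal K$ with $n_j=|a_j|^2$.*

*If $\psi_0$ populates all hubs, then (7) is a bijection from the admissible controls that keep all hubs populated onto $\mathcal K^+$, and*
$$
F_{\max}(\tau,\psi_0)=\max_{w\in\mathcal K}n_f(\tau). \tag{10}
$$

*Proof.* Since $M_j(t)$ and $z_j(t)$ are affine in $w$, the function $n_j(t)$ is concave. Hence $D_k$ is concave in the semidefinite order. When all $n_j\ge0$, the inequality $|w_k|^2\le c_k$ is equivalent to $D_k\succeq0$. Thus $\mathcal K$ is convex.

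On $\mathcal K$ we have $0\le n_j\le M_j\le1$, so $|w_k|\le1$. Convergence in $L^2$ gives uniform convergence of the $n_j$, and almost everywhere convergence of $w$ along a subsequence. Thus $\mathcal K$ is closed. An admissible control gives a point of $\mathcal K$ because $|e_k|^2=c_k$.

Conversely, for $w\in\mathcal K^+$ define
$$
a_j(t)=a_j(0)\exp\Big(-i\int_0^t\frac{E_j}{n_j}\,ds\Big),\qquad u_k=\frac{w_k}{e_k}. \tag{11}
$$
The identity $\dot n_j=2\Im E_j$ gives $|a_j|^2=n_j$, so $|u_k|\le1$. The equation $i\dot a_j=E_j/a_j^*$ is the $|j\rangle$ component of (1), and (8) supplies the $W_j$ component. Every trajectory with populated hubs satisfies (11). This proves the bijection.

For $w=0$ each $n_j$ is constant. Concavity therefore gives, for $0<\theta<1$,
$$
n_j[(1-\theta)w](t)\ge(1-\theta)\,n_j[w](t)+\theta\,n_j(0). \tag{12}
$$
Thus $(1-\theta)\mathcal K\subset\mathcal K^+$, and (10) follows on letting $\theta\to0$. ∎

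### 3.2 Global optimality of extremals

Call an admissible $u$ *extremal* if the derivative of $F(\tau)$ at $u$ in the direction $v-u$ is nonpositive for every admissible $v$. Since (1) is affine in the real fields, this is Pontryagin's necessary condition.

**Theorem 2.** *In a hub-coupled system, an extremal control that keeps all hubs populated on $[0,\tau]$ maximizes $F(\tau)$ among all admissible controls.*

*Proof.* Let $u$ be such a control and let $u'$ be any admissible control, with images $w$ and $w'$. Write $\mathcal F(u)$ for the final fidelity. For $0<\theta\le1/2$, the point $(1-\theta)w+\theta w'$ lies in $\mathcal K^+$, with all $n_j$ bounded below uniformly in $\theta$. By (11), its control $u^\theta$ satisfies $\|u^\theta-u\|_\infty=O(\theta)$. Concavity and extremality give
$$
(1-\theta)\mathcal F(u)+\theta\mathcal F(u')\le\mathcal F(u^\theta)\le\mathcal F(u)+O(\theta^2).
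$$
Hence $\mathcal F(u')\le\mathcal F(u)$. ∎

## 4. Approximate bang-bang Lyapunov control and optimality

In Sections 4.1 and 4.2, the system is hub-coupled, $\psi_0$ populates all hubs, and $\tau,\eta>0$ are fixed.

### 4.1 A barrier problem

Let $d_k=\det D_k=c_k-|w_k|^2$, which lies in $[0,1]$ on $\mathcal K$. Consider
$$
\Phi(w)=1-n_f(\tau)-\eta\int_0^\tau\sum_k\log d_k\,dt\ \in[0,\infty]. \tag{13}
$$

**Lemma 1.** *The functional $\Phi$ has a unique minimizer on $\mathcal K$, and it lies in $\mathcal K^+$.*

*Proof.* The function $-\log\det$ is strictly convex and decreasing on positive definite matrices. Hence $\Phi$ is convex, and strictly convex where finite. By Fatou's lemma it is lower semicontinuous in $L^2$, and therefore weakly lower semicontinuous. Since $\mathcal K$ is weakly compact and $\Phi(0)<\infty$, a unique minimizer $w$ exists. It has $d_k>0$ almost everywhere.

If $j$ is not an end of any field, then $n_j$ is constant and positive. Otherwise let $j$ be an end of field $k$. From (12) and $c_k\ge d_k$ we obtain, for both kinds of field,
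$$
d_k[(1-\theta)w]\ge(1-\theta)^2\Big(1+\frac{\theta\,n_j(0)}{n_j}\Big)d_k[w]\quad\text{a.e.}
$$
For the other fields we keep only the factor $(1-\theta)^2$. The terminal term of $\Phi$ increases by at most $\theta$. Minimality now gives
$$
\eta\int_0^\tau\log\Big(1+\frac{\theta\,n_j(0)}{n_j(t)}\Big)dt\le\theta-2m\eta\tau\log(1-\theta).
$$
Divide by $\theta$ and let $\theta\to0$. By Fatou's lemma, $1/n_j$ is integrable. Since $n_j$ is Lipschitz, it has no zero in $[0,\tau]$. ∎

We next derive the optimality conditions. Introduce multipliers $p_j\in\mathbb R$ and $y_j\in W_j$, paired with variations of $x$ by $\sum_j\big(p_j\,\delta M_j+2\Re(y_j^\dagger\delta z_j)\big)$. Put
$$
h_k=\begin{cases}R_k^\dagger y_j&\text{for a spoke at }j,\\ g_k(p_l-p_j)&\text{for a link from }j\text{ to }l.\end{cases}
$$
The Pontryagin function of (8) and (13) is
$$
\mathcal H=\sum_j2\Re(-iy_j^\dagger\Omega_jz_j)+\sum_k\big(2\Re(-ih_k^*w_k)-\eta\log d_k\big).
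$$
For each end $j$ of a field $k$ define
$$
\alpha_{kj}=\frac{\eta\,c_k}{d_k\,n_j},
$$
and let $\mu_j$ be the sum of $\alpha_{kj}$ over the fields with end $j$.

**Lemma 2.** *Along the minimizer there are multipliers with*
$$
\dot p_j=\mu_j,\qquad\dot y_j=-i\Omega_jy_j-\mu_jz_j,\qquad\eta w_k=-ih_kd_k. \tag{14}
$$
*At time $\tau$ they satisfy $p_f=0$ and $y_f=z_f$, while $p_j=1$ and $y_j=0$ for $j\ne f$. The functions $w,x,p,y$ are real analytic, and $d_k>0$ on $[0,\tau]$.*

*Proof.* The terminal cost equals $\sum_{j\ne f}M_j+\|z_f\|^2$, whose gradient gives the stated terminal values. Take $s_k=w_k/\sqrt{c_k}$ as the control. The constraint becomes $|s_k|<1$, and
$$
\log d_k=\log c_k+\log(1-|s_k|^2).
$$
By Lemma 1, the dynamics and the terms $\log c_k$ are smooth in $x$ near the trajectory. Let $\widetilde{\mathcal H}$ be $\mathcal H$ written in the variables $(x,s)$. Define $(p,y)$ by the adjoint equation of $\widetilde{\mathcal H}$, which is linear with bounded coefficients.

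Perturb $s$ by a small multiple of a bounded function supported where $\max_k|s_k|\le1-\delta$. The result remains in $\mathcal K^+$, and $\Phi$ is differentiable along the perturbation. Its first variation is the integral of $\partial_s\widetilde{\mathcal H}$ against the perturbing function. Since $\delta>0$ is arbitrary, $\partial_s\widetilde{\mathcal H}=0$ almost everywhere.

Thus $\partial_w\mathcal H=0$, and the chain rule gives $\partial_x\widetilde{\mathcal H}=\partial_x\mathcal H$. These relations yield (14). Its last equation has the unique solution with $d_k>0$
$$
w_k=\frac{-2i\,h_kc_k}{\eta+\sqrt{\eta^2+4c_k|h_k|^2}}. \tag{15}
$$
After substituting (15), the variables $(x,p,y)$ solve a real analytic differential equation. Formula (15) also gives $|w_k|^2<c_k$ at every time. ∎

### 4.2 Construction of the Hermitian operator $P(t)$

On each $W_j$, solve the Riccati equation
$$
\dot X_j+i[\Omega_j,X_j]+\mu_jI=\sum_{\mathrm{sp}(j)}\frac{X_jR_kR_k^\dagger X_j}{\alpha_{kj}}, \tag{16}
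$$
with $X_f(\tau)=I$ and $X_j(\tau)=0$ for $j\ne f$. This is the Riccati equation of the linear-quadratic problem with dynamics $\dot\zeta=-i\Omega_j\zeta-i\sum R_kv_k$ and cost
$$
\zeta(\tau)^\dagger X_j(\tau)\zeta(\tau)+\int_t^\tau\Big(\mu_j\|\zeta\|^2+\sum_{\mathrm{sp}(j)}\alpha_{kj}|v_k|^2\Big)ds. \tag{17}
$$
The weights are continuous, with $\mu_j\ge0$ and $\alpha_{kj}>0$. Hence $X_j\succeq0$ exists on all of $[0,\tau]$, and its quadratic form is the minimum of (17).

Extend $X_j$ by zero outside $W_j$. Let $\Pi_j$ be the projector onto $\mathbb C|j\rangle\oplus W_j$, and set
$$
P(t)=\sum_j\big(p_j(t)\Pi_j+X_j(t)\big). \tag{18}
$$
Let $\nu\le2m$ be the number of spokes plus twice the number of links. The following is our main result.

**Theorem 3.** *Consider a hub-coupled system, a pure initial state that populates all hubs, and $\tau,\eta>0$. The operator (18) is real analytic in $t$ and has the following properties.*

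*i) It is a certificate.*

*ii) The ABB law (4), started at $\psi_0$, produces a real analytic control with $|u_k|<1$, and $\dot V=\nu\eta$ along its trajectory. Its final fidelity satisfies*
$$
F_{\max}(\tau,\psi_0)-\nu\eta\tau\ \le\ F(\tau)\ \le\ F_{\max}(\tau,\psi_0). \tag{19}
$$

*iii) If there is only one hub, the same law is generated by $V_0=\mathrm{tr}(X_f(t)\rho)$. This function is nonnegative, vanishes only at the target, and satisfies $\dot V_0\le-m\eta(1-F)/F$ along that trajectory.*

*Proof.* Analyticity follows from Lemma 2 and (16).

*Part i).* The terminal conditions give $P(\tau)=I-\rho_f$. From (14) and (16),
$$
\dot P+i[H_0,P]=\sum_j\mu_j|j\rangle\langle j|+\sum_j\sum_{\mathrm{sp}(j)}\frac{X_jR_kR_k^\dagger X_j}{\alpha_{kj}}.
$$
Take any unit vector $\psi'=\sum_j(b_j|j\rangle+\zeta_j)$. At this state,
$$
T_k=2i\,b_j^*R_k^\dagger X_j\zeta_j\ \ \text{(spoke)},\qquad T_k=2i\,h_kb_j^*b_l\ \ \text{(link)}. \tag{20}
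$$
By (3), the expectation of $\dot P+i[H(u),P]$ in $\psi'$ equals $\sum_kG_k$, where
$$
G_k=\begin{cases}\alpha_{kj}|b_j|^2+\alpha_{kj}^{-1}|R_k^\dagger X_j\zeta_j|^2+\Re(T_k^*u_k)&\text{(spoke)},\\[2pt]
\alpha_{kj}|b_j|^2+\alpha_{kl}|b_l|^2+\Re(T_k^*u_k)&\text{(link)}.\end{cases} \tag{21}
$$
For a spoke, the first two terms sum to at least $|T_k|$, by the arithmetic-geometric mean inequality. The same holds for a link, because (14) gives
$$
\alpha_{kj}\alpha_{kl}=\frac{\eta^2c_k}{d_k^2}\ge\frac{\eta^2|w_k|^2}{d_k^2}=h_k^2.
$$
Hence $G_k\ge0$ whenever $|u_k|\le1$, which proves (5).

*Part ii).* Let $(\psi,u)$ be obtained from the minimizer by (11). For a spoke, (14) reads $w_k=-iR_k^\dagger y_j/\alpha_{kj}$. By (8), (14) and (16), the difference $\xi_j=y_j-X_jz_j$ satisfies
$$
\dot\xi_j=-i\Omega_j\xi_j+\sum_{\mathrm{sp}(j)}\alpha_{kj}^{-1}X_jR_kR_k^\dagger\xi_j,\qquad\xi_j(\tau)=0.
$$
Therefore $y_j=X_jz_j$. Along $\psi$, equation (20) becomes $T_k=2ih_ke_k^*$ for both kinds of field. Dividing (15) by $e_k$ gives exactly (4). The closed-loop equation is smooth, so $\psi$ is its unique solution from $\psi_0$.

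Along this solution, $|h_k|=\eta|w_k|/d_k$ and
$$
\Re(T_k^*u_k)=-2|h_k||w_k|=-2\eta|w_k|^2/d_k.
$$
Substitution in (21) gives
$$
G_k=\frac{\eta\,(c_k+|w_k|^2-2|w_k|^2)}{d_k}=\eta\ \ \text{(spoke)},\qquad
G_k=\frac{2\eta\,(c_k-|w_k|^2)}{d_k}=2\eta\ \ \text{(link)}.
$$
Thus $\dot V=\nu\eta$, and
$$
1-F(\tau)=\mathrm{tr}(P(0)\rho_0)+\nu\eta\tau. \tag{22}
$$
Together with (6), this proves (19).

*Part iii).* Here $P=p_fI+X_f$, so $P$ and $X_f$ give the same signals $T_k$. Since $\mu_f>0$ and $X_f(\tau)=I$, formula (17) shows that $X_f(t)$ is positive definite on $W_f$. Finally, $d_k\le F$ gives
$$
\dot V_0=m\eta-\mu_f=-\eta\sum_k\big(d_k^{-1}-1\big)\le-m\eta\,\frac{1-F}{F}.\qquad∎
$$

**Remark 1.** The ABB trajectories form the central path of the convex problem (10), and the hardness parameter is its barrier parameter. In [1], where $P$ is constant, a harder law is faster at first and slower later. With the operator (18), the guarantee (19) only improves as $\eta$ decreases. Positivity of the Lyapunov function is asserted only for one hub.

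### 4.3 Exact speed limit and time optimality

We now allow empty hubs in the initial state.

**Theorem 4.** *Consider a hub-coupled system, any pure initial state $\psi_0$, and $\tau>0$.*

*i) The bound (6) is exact:*
$$
1-F_{\max}(\tau,\psi_0)=\sup\{\mathrm{tr}(P(0)\rho_0):P\text{ is a certificate}\}. \tag{23}
$$

*ii) Let $\psi_0'$ populate all hubs. The ABB control of Theorem 3 for $\psi_0'$, applied in open loop to $\psi_0$, gives*
$$
F(\tau)\ge F_{\max}(\tau,\psi_0)-\nu\eta\tau-2\|\psi_0'-\psi_0\|.
$$

*iii) Suppose the system is connected, $\varphi<1$ and $\tau>t_\varphi$. Then the control in ii) gives $F(\tau)>\varphi$ whenever $\eta$ and $\|\psi_0'-\psi_0\|$ are small enough.*

*Proof.* Part ii) follows from (19), (2) and unitarity.

For i), let $x_0$ be the coordinates $(M,z)$ of $\psi_0$. Let $x_1$ have $M_j=1/q$ and $z_j=0$, and put $x_\theta=(1-\theta)x_0+\theta x_1$. By concavity, $n_j\ge\theta/q$ at $x_\theta$. Choose states $\psi_\theta$ with these coordinates and with $\psi_\theta\to\psi_0$ as $\theta\to0$.

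Let $P$ be the certificate (18) for $\psi_\theta$. Its initial expectation in a state with coordinates $x$ is the convex function
$$
v(x)=\sum_j\big(p_j(0)M_j+z_j^\dagger X_j(0)z_j\big).
$$
By (6), $v(x_1)\le1$. Hence (22) gives
$$
1-F_{\max}(\tau,\psi_\theta)-\nu\eta\tau\le v(x_\theta)\le(1-\theta)\,\mathrm{tr}(P(0)\rho_0)+\theta.
$$
Letting $\theta,\eta\to0$ proves (23).

For iii), it suffices to prove $F_{\max}(\tau,\psi_0)>\varphi$. This follows if, from every state with $F<1$, the fidelity can be increased within any time $\delta>0$.

Suppose $z_j\ne0$. The first variation of $a_j(\delta)$ at $u=0$ due to a spoke $k$ at $j$ is
$$
-i\int_0^\delta e^{-i\lambda_j(\delta-t)}\,u_k(t)^*\,R_k^\dagger e^{-i\Omega_jt}z_j\,dt.
$$
By connectedness, for some $k$ this is nonzero and can be given any phase. So a weak field increases $|a_j|$. In the same way, a link between $j$ and a populated hub can increase $|a_j|$.

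If $z_f\ne0$, we are done. Otherwise $M_j>0$ for some $j\ne f$. Populate hub $j$ if it is empty, and then populate the hubs on a shortest path from $j$ to $f$ one after another. Only the last step involves $f$, and it increases $F$. Each step can be made arbitrarily short. ∎

### 4.4 The bang-bang limit

Optimal quantum controls can themselves chatter [22]. For one hub and one field, chattering cannot occur while the fidelity is positive.

**Theorem 5.** *Consider a connected hub-coupled system with one hub and one field. Let $u$ maximize $F(\tau)$, where either $F_{\max}(\tau,\psi_0)<1$ or $\tau=t_1>0$. Let $J\subset[0,\tau]$ be a compact interval on which $F>0$. Then, after modification on a null set, $u$ is real analytic with $|u|=1$ at all but finitely many points of $J$.*

*Proof.* Drop the indices and write $\psi=a|f\rangle+z$. The maximum principle [21] gives a solution $\chi$ of (1) with $0\ne\chi(\tau)\in W$, such that $u(t)$ minimizes $\Im(\chi^\dagger H(u)\psi)$ almost everywhere. In the first case $\chi(\tau)=z(\tau)$. In the second case, $\chi(\tau)\in W$ is the transversality condition for the circle $\{e^{i\beta}|f\rangle\}$ in the unit sphere. Thus
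$$
u\sigma=-i|\sigma|,\qquad\sigma=\chi^\dagger A\psi-\psi^\dagger A\chi.
$$
Let $b=\langle f|\chi\rangle$. Since $[H(u),\rho_f]=uA-u^*A^\dagger$,
$$
\frac{d}{dt}\Im(a^*b)=-\Re(u\sigma)=0.
$$
As $b(\tau)=0$, the ratio $\kappa=b/a$ is real on $J$.

Put $y=\chi-\kappa\psi\in W$ and $h=R^\dagger y$. Then $\sigma=ah^*$, and the components of $\dot y=-iH(u)y-\dot\kappa\psi$ are
$$
\dot\kappa\,a=-iu^*h,\qquad\dot y=-i\Omega y-\dot\kappa z. \tag{24}
$$
The vector $y$ never vanishes on $J$. Otherwise $\chi$ would be a constant multiple of $\psi$. That is impossible, because $0\ne\chi(\tau)\in W$ while optimality gives $F(\tau)\ge\max_JF>0$.

Fix $t_0\in J$. By connectedness, $h_0(t)=R^\dagger e^{-i\Omega(t-t_0)}y(t_0)$ is a nonzero analytic function. Let $r\ge0$ be its order of vanishing at $t_0$. By (24), for some constant $C$ and all $t\in J$,
$$
|h(t)-h_0(t)|\le C\,\Big|\int_{t_0}^t|h|\,ds\Big|.
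$$
Gronwall's inequality gives $h=O(|t-t_0|^r)$, and then $h-h_0=O(|t-t_0|^{r+1})$. Thus $h$ has no zero in a punctured neighbourhood of $t_0$, so $\sigma$ has finitely many zeros in $J$. Between them, $u=-i\sigma^*/|\sigma|$ and $(\psi,\chi)$ solves an analytic equation. ∎

**Remark 2.** By (19) and weak continuity of the endpoint map, every weak limit of ABB controls as $\eta\to0$ is optimal. In the setting of Theorem 5, the convergence to such a limit is strong in $L^2(J)$, because the limit has modulus one there.

## 5. Computation of the control

### 5.1 A polynomial-time algorithm

We assume that all data have rational real and imaginary parts in an orthonormal basis adapted to Definition 1. The algorithm below works with (10) directly and does not compute $P$.

**Theorem 6.** *Given a hub-coupled system, a pure state $\psi_0$, a horizon $\tau$ and $\varepsilon\in(0,1)$, one can compute a piecewise constant admissible control with $F(\tau)\ge F_{\max}(\tau,\psi_0)-\varepsilon$ in time polynomial in the input length, $\Lambda\tau$ and $1/\varepsilon$.*

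*Proof.* Rescale time so that $\Lambda$ is of order one. Call a quantity polynomial if it is bounded by a fixed polynomial in $N,m,\tau,1/\varepsilon$.

*Creating slack.* Replace $\psi_0$ by a unit vector within $\varepsilon/8$ for which all $n_j(0)\ge\delta$, with $1/\delta$ polynomial. By (2), this costs at most $\varepsilon/4$ in total. Put $\theta=\varepsilon/8$ and $\beta=\theta\delta$. Let $\hat w$ be $1-\theta$ times a maximizer of (10). By (12),
$$
n_j[\hat w]\ge\beta,\qquad|\hat w_k|^2\le c_k(n[\hat w]-\beta),\qquad n_f[\hat w](\tau)\ge F_{\max}-\theta.
$$
Here $c_k(n-\beta)$ means that $\beta$ is subtracted from each $n_j$.

*Discretization.* Divide $[0,\tau]$ into cells of length $\Delta$, with left endpoints $s_r$. Let $\bar w$ be the cellwise average of $w$. There is a polynomial $L$ such that, whenever all $|w_k|\le1$,
$$
|\dot n_j[w]|\le L,\qquad|n_j[\bar w]-n_j[w]|\le L\Delta.
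$$
The second bound follows by integrating by parts in the solution of (8), since the primitive of $w_k-\bar w_k$ is bounded by $2\Delta$.

Choose $\Delta$ with $L\Delta\le\beta/4$ and with polynomially many cells. Maximize $n_f(\tau)$ over cellwise constant $w$, subject on each cell to
$$
n_j(s_r)\ge\beta/2,\qquad|w_k|^2\le c_k\big(n(s_r)-\beta/2\big). \tag{25}
$$
The average of $\hat w$ is feasible, because $n_j[\hat w](t)-\beta\le n_j[\bar{\hat w}](s_r)-\beta/2$ on the cell. Its value is at least $F_{\max}-\theta-\beta/4$. Conversely, a feasible $w$ has $|w_k|\le1$, so $n_j(t)\ge n_j(s_r)-\beta/4$ on the cell. It therefore lies in $\mathcal K^+$, with all $n_j\ge\beta/4$.

This is a convex program of polynomial size. Its feasible set lies in the unit polydisc and contains a ball of inverse polynomial radius about zero. Its coefficients are integrals of matrix exponentials, computable in time polynomial in the required number of bits. The ellipsoid method for convex bodies with a weak membership oracle [23] finds, in polynomial time, a feasible point within $\varepsilon/8$ of the optimum. Exact feasibility is obtained by shrinking slightly towards zero.

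*Recovering the control.* Apply (11). Since $n_j\ge\beta/4$, the control has a polynomial Lipschitz constant on each cell, and quadrature computes it to inverse polynomial accuracy. Sample it on a finer polynomial grid and round towards zero. A uniform change $\gamma$ in the control moves the final state by at most $\Lambda\tau\gamma$, so this step can be made to cost at most $\varepsilon/4$. The losses add up to less than $\varepsilon$. ∎

Simulating the output also approximates $F_{\max}$ to any accuracy $\varepsilon$ within the same kind of time bound.

### 5.2 Hubs that share a manifold

Definition 1 requires the manifolds of different hubs to be orthogonal. To show that this matters, we use a theorem of Briët, Regev and Saket [24]. It states that for complex matrices $C\succeq0$ it is NP-hard to approximate
$$
\gamma(C)=\max\{v^\dagger Cv:|v_k|\le1\text{ for all }k\}
$$
within any fixed factor greater than $\pi/4$.

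**Theorem 7.** *Allow two hubs in Definition 1 to have the same manifold $W$. Unless $\mathrm P=\mathrm{NP}$, no algorithm then approximates $F_{\max}$ within $\varepsilon$ in time polynomial in the input length, $\Lambda\tau$ and $1/\varepsilon$. This holds even with two hubs, no links and $H_0=0$.*

*Proof.* Let $C\succeq0$ have size $r$ and trace one. Averaging over independent phases gives $\gamma(C)\ge1$. Take hubs $|s\rangle$ and $|f\rangle$, the manifold $W=\mathbb C^r$, and $\psi_0=|s\rangle$. The spokes at $s$ are the basis vectors of $W$, with fields $u$. The spokes at $f$ are the columns of $C$, with fields $v$. Then $\|H\|\le2\sqrt r$, and the Dyson expansion gives
$$
\Big|\langle f|\psi(\tau)\rangle+\int_0^\tau\!\!\int_0^tv(t)^\dagger Cu(t')\,dt'\,dt\Big|\le\frac{(2\sqrt r\,\tau)^3}{6}.
$$
By the Cauchy–Schwarz inequality, $|v^\dagger Cu|\le\gamma(C)$, with equality for suitable constant $u=v$. For $\tau=1/(800r^2)$ we obtain
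$$
\Big|\sqrt{F_{\max}}-\tfrac12\tau^2\gamma(C)\Big|\le\frac{\tau^2}{600}.
$$
Knowing $F_{\max}$ within $\varepsilon=(\tau^2/600)^2$ therefore determines $\gamma(C)$ within $1/150$. This is a relative error below one percent, while $\Lambda\tau$ and $1/\varepsilon$ are polynomially bounded in $r$. ∎

## 6. Examples

### 6.1 A level driven to a manifold by real fields

Phase control arises from real fields when the manifold lies far from the target in energy. Take a system with one hub and consider
$$
H=H_0+\omega(I-\rho_f)+\sum_kv_k(t)(A_k+A_k^\dagger),\qquad v_k(t)\in[-1,1],\quad\omega>0.
$$
This is the strength constraint of [1]. Let $F^{\rm real}_{\max}$ be the optimal fidelity at time $\tau$. Let $F^{\rm hub}_{\max}$ be that of system (1) with each $A_k$ replaced by $(2/\pi)A_k$. With $\Lambda=\|H_0\|+\sum_k\|A_k\|$, we claim that
$$
\big|F^{\rm real}_{\max}-F^{\rm hub}_{\max}\big|\le\frac{2\pi\Lambda(2+\Lambda\tau)}{\omega}. \tag{26}
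$$

Indeed, the rotating frame gives (1) with $u_k=e^{i\omega t}v_k$. The mean of $u_k$ over a period $\Delta=2\pi/\omega$ has modulus at most $2/\pi$. Every value in that disc is attained by a field $c\,\mathrm{sgn}\cos(\omega t-\beta)$ with $0\le c\le1$. So each control of either system can be matched by a control of the other whose Hamiltonian has the same integral over every full period.

Over one period, both propagators are then within $(\Lambda\Delta)^2/2$ of the same first-order term. Over the last incomplete period they differ by at most $2\Lambda\Delta$. Summing these errors and using (2) proves (26).

The same matching converts the controls of Theorems 3 and 6 into real fields that are nearly optimal for large $\omega$. The fields need not be weak compared with the level spacings inside the manifold.

### 6.2 A fully connected network

Let all $N\ge3$ levels be hubs, with a link of strength $g_k=1$ between each pair. This describes one excitation in a fully connected network of qubits with complex couplings of modulus at most one.

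**Theorem 8.** *In this network, the minimal time for complete transfer from $|1\rangle$ to $|N\rangle$ is*
$$
\tau_N=\frac{2\arctan\sqrt{2N-3}}{\sqrt{2N-3}}. \tag{27}
$$

*Proof.* The interaction picture removes $H_0$ and changes only the phases of the fields. Take $H=iB$, where $B$ is real and antisymmetric, $B_{l1}=1$ for $l>1$, $B_{Nl}=1$ for $l<N$, and $B$ vanishes between intermediate sites. The trajectory $r(t)$ from $|1\rangle$ is real. Its intermediate entries have a common value $r_0$, and
$$
\dot r_1=-(N-2)r_0-r_N,\qquad\dot r_0=r_1-r_N,\qquad\dot r_N=r_1+(N-2)r_0.
$$
The quantity $r_1+r_N-r_0$ stays equal to one. With $\omega=\sqrt{2N-3}$, this gives $\ddot r_0=-\omega^2r_0-1$, and hence
$$
r_0=\frac{\omega\sin\omega t+\cos\omega t-1}{\omega^2},\qquad r_1=\frac{1+r_0+\dot r_0}{2},\qquad r_N=\frac{1+r_0-\dot r_0}{2}.
$$
The first positive zero of $r_0$ is $\tau_N$. On $[0,\tau_N]$, the derivative $\dot r_0$ decreases from $1$ to $-1$. So all entries are positive on $(0,\tau_N)$, and the transfer is complete at $\tau_N$.

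For the lower bound, use the diagonal operator with entries $p_j=-\dot r_j/r_j$ on $(0,\tau_N)$. The conserved quantity and $\|r\|=1$ give
$$
r_1\dot r_0-r_0\dot r_1=1-r_N\ge0,\qquad r_0\dot r_N-r_N\dot r_0=1-r_1\ge0.
$$
Thus $p_1\ge p_2=\dots=p_{N-1}\ge p_N$. Differentiating $p_j$ and using $\dot r=Br$, we find
$$
\dot p_j=\sum_lB_{jl}(p_l-p_j)\frac{r_l}{r_j}=\sum_l|p_j-p_l|\frac{r_l}{r_j}.
$$
Along any admissible trajectory, $V=\sum_jp_j|a_j|^2$ therefore satisfies
$$
\dot V\ge\sum_{j<l}|p_j-p_l|\Big(\frac{r_l}{r_j}|a_j|^2+\frac{r_j}{r_l}|a_l|^2-2|a_j||a_l|\Big)\ge0.
$$
For a trajectory from $|1\rangle$ we have $p_1\to0$ as $t\to0$, while $p_j=O(1/t)$ and $|a_j|^2=O(t^2)$ for $j>1$. Hence $V\ge0$ on $(0,\tau_N)$. Arrival at $|N\rangle$ at a time $t<\tau_N$ would give $V=-\dot r_N/r_N<0$, a contradiction. ∎

Jameson et al. [25] reported the minimal time $\pi/\sqrt{2N}$ for this problem under a permutation symmetry of the intermediate sites, and asked whether the symmetry assumption can be removed. Theorem 8 needs no such assumption. It also shows that their value is not the minimum when the couplings may be complex. For $N=3$, formula (27) gives $2\pi/(3\sqrt3)\approx1.209$, whereas $\pi/\sqrt6\approx1.283$. In that case the optimal Hamiltonian is the known one for chiral transfer on a triangle [26].

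## 7. Conclusions

For hub-coupled systems with phase-controlled fields and pure initial states, ABB Lyapunov control with a time-dependent $P$ comes arbitrarily close to the globally optimal fidelity at every horizon. When all hubs are initially populated, the same operator generates the control and proves that no admissible control does better by more than $\nu\eta\tau$. Such operators give the exact speed limit. The underlying convex problem can be solved in time polynomial in the input length, $\Lambda\tau$ and the inverse accuracy, and this fails for shared manifolds unless $\mathrm P=\mathrm{NP}$. Mixed initial states, and real fields outside the regime of (26), are not covered and remain open.
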